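# On the Capacity of Single-User Cloud Radio Access Networks with On-Demand Codebook Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious relay in a cloud radio access network knows nothing about the codebook in use, whereas an informed relay knows all of it. We ask what a network of $K$ relays can achieve between these extremes. At blocklength $n$, the central processor may send relay $k$ about $2^{n\beta_k}$ bits on demand, over any number of rounds. We consider one user with a random codebook of independent symbols, and discrete memoryless channels with positive transition probabilities whose outputs are independent given the input. We determine the capacity for all $(\beta_1,\ldots,\beta_K)$ in two architectures. In the first, each relay has its own fronthaul link, and what it is told does not depend on the other links. In the second, the relays share a total fronthaul budget and the interaction is unrestricted. For scalar Gaussian channels with a Gaussian codebook, both capacities are finite-dimensional optimizations. In that setting, any positive exponent raises the capacity of the second architecture, while the first can gain nothing from exponentially many bits. The converse compresses the behavior of all relays into a description much shorter than the codebook.

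## I. Introduction

In the uplink of a cloud radio access network (CRAN), relays observe a transmission and report to a central processor (CP) over finite-capacity fronthaul links. Sanderovich et al. [1] modeled relays that do not know the codebook by drawing it at random and revealing it only to the CP. Simeone et al. [2] added time-sharing. Estella Aguerri, Zaidi, Caire and Shamai [3] found the capacity region of this *oblivious* model when the relay outputs are conditionally independent.

For informed relays and freely designed codebooks, the available general results are bounds. Compress-and-forward is within $\frac12\log(eK)$ bits per user and real dimension of the Gaussian cut-set bound [4], and a recent converse for two relays is given in [5].

The case for obliviousness in [3] is that informing the relays takes too much signaling. This raises a quantitative question: how much rate does a given amount of signaling buy in a network? A relay need not receive the whole codebook. It can describe its observation coarsely, obtain the codewords that fit the description, and decode among them. With several relays, these descriptions overlap, and one relay's description may allow another to decode.

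Short lists selected by a quantized query are familiar from identification systems [6]. The closest published lower bounds that we know of belong to asymmetric communication complexity [7]. Andoni, Indyk and Pătraşcu [8] show that in $(1+\epsilon)$-approximate search among $N$ points, either the querier sends $\Omega(\epsilon^{-2}\log N)$ bits or the database sends $N^{1-\delta}$ bits. That bound concerns one querier and holds up to constant factors. Interactive source coding [9], [10] allows many rounds, but has no hidden codebook.

We answer the question for one user, the random codebooks of [3], and any number of relays with conditionally independent outputs. The channels are either discrete with positive transition probabilities, or scalar Gaussian with a Gaussian codebook. We obtain the capacity when the CP serves each link separately, and also when it interacts freely with all relays under a sum-fronthaul constraint, as in [11].

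The converse of [3] rests on the codeword having independent symbols from the relays' point of view. This fails after signaling. We show that, until a relay is in a position to decode, the relays cannot exploit the difference between a codeword and a fresh random sequence. We then stop each exchange at that moment and single-letterize the stopped system.

### Outline and Notation

Section II defines the model. Sections III and IV treat discrete and Gaussian channels, respectively. The main proofs are in the appendices.

Logarithms are binary, $\mathcal K=\{1,\ldots,K\}$, and $Y_A=(Y_k)_{k\in A}$. Boldface letters denote length-$n$ sequences, and $\mathbf X_{-i}$ omits coordinate $i$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. System Model

### A. Formal Definitions

1. *Codebook.* All terminals know an i.i.d. time-sharing sequence $\mathbf Q$. Given $\mathbf Q=\mathbf q$, the codebook $F$ consists of $N=\lceil2^{nR}\rceil$ independent words $\mathbf X(m)$ with law $P_{\mathbf X}=\prod_iP_i$, where $P_i=p_{X|Q}(\cdot|q_i)$. The designer chooses $p(q)p(x|q)$. Only the user and the CP know $F$. The user sends $\mathbf X(M)$, with $M$ uniform.

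2. *Channel.* The channel is memoryless, with law $W(y_{\mathcal K}|x)=\prod_kW_k(y_k|x)$. Relay $k$ observes $\mathbf Y_k$.

3. *Sessions.* The relays are partitioned into groups. Group $g$ has fronthaul capacity $C_g$ and holds a session of $T_g=\lfloor nC_g\rfloor$ slots. In each slot, the CP selects a relay of the group and sends it a binary string, possibly empty. Both choices are functions of $F$, $\mathbf Q$ and the bits returned so far *in that session*. The relay returns one bit, which is a function of its output, $\mathbf Q$ and the strings it has received.

4. *Signaling budget.* The strings sent to relay $k$ always have total length at most $2^{n\beta_k+o(n)}$, where $\beta_k\ge0$.

5. *Decoding.* The CP estimates $M$ from $F$, $\mathbf Q$ and all returned bits.

**Definition 1.** A rate $R$ is achievable if the error probability $P_e$, averaged over $F$ and $\mathbf Q$, can be made to vanish as $n\to\infty$. The capacity is the supremum of the achievable rates. We denote it by $C_{\rm sep}$ when every group is a single relay, and by $C_{\rm sh}$ when there is one group, with fronthaul capacity $C$.

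The strings may be arbitrary functions of the codebook, and the first one can carry any information supplied in advance. Forwarding bits within a group is possible even when $\beta_k=0$. Randomized rules give no gain, since their randomness can be fixed.

**Definition 2.** An *interactive test channel* for group $g$ generates $V_g=(V_{g,1},\ldots,V_{g,\ell})$ in finitely many finite-valued steps. Each $V_{g,j}$ is drawn from $Q$, the earlier steps, and one output $Y_k$, $k\in g$. The index $k$ is determined by $Q$ and the earlier steps. For a single relay, this is an ordinary test channel $p(u_k|y_k,q)$.

### B. Some Useful Implications

Fix $\mathbf q$. The *exchange* of relay $k$ is the sequence of strings it receives and bits it returns. It can be written with $2^{n\beta_k+o(n)}$ bits.

**Lemma 1.** Fix $F$, a group $g$ and a binary string $v$ of length at most $T_g$. The bits returned in the session begin with $v$ if and only if $\mathbf Y_k\in\mathcal A_k$ for all $k\in g$. Here the set $\mathcal A_k$ is determined by the exchange of relay $k$ along $v$.

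*Proof:* The pair $(F,v)$ determines all strings sent by the CP. Let $\mathcal A_k$ consist of the outputs for which the replies of relay $k$ to these strings agree with $v$. ∎

Writing $W_k$ also for the $n$-fold channel, the probability of $v$ on input $\mathbf x$ is therefore

$$f_g(\mathbf x)=\prod_{k\in g}f_k(\mathbf x),\qquad f_k(\mathbf x)=W_k(\mathcal A_k|\mathbf x).\tag{1}$$

Moreover, the relay outputs remain independent given $F$, the input and the returned bits.

## III. Discrete Memoryless Model

In this section all alphabets are finite and $W_k(y|x)\ge w>0$ for all $k,x,y$. Only the converses use this positivity.

### A. Capacity with Separate Links

**Theorem 1.** $C_{\rm sep}$ is the supremum of the rates $R$ for which there are a pmf $p(q)p(x|q)\prod_kW_k(y_k|x)p(u_k|y_k,q)$ and numbers $h_k\in[0,C_k]$ such that

$$R\le\sum_{k\in S}\big[C_k-I(Y_k;U_k|X,Q)\big]+\sum_{k\notin S}h_k+I(X;U_{S^c}|Q)\tag{2}$$

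for all $S\subseteq\mathcal K$, and, for every $k$ with $h_k>0$,

$$R\le\min\big\{I(X;Y_k|Q),\ \beta_k+I(X;U_k|Q),\ \beta_k+C_k-h_k-I(Y_k;U_k|X,Q)\big\}.\tag{3}$$

*Proof:* See Appendix C.

**Remark 1.** Relay $k$ first spends rate $C_k-h_k$ on a binned description of its output. If $h_k>0$, this description also serves as a query. The relay receives the matching codewords, decodes, and spends rate $h_k$ on a hash of the result. The first term of (3) permits decoding, and the other two make the list fit the budget. The term $I(X;U_{S^c}|Q)$ in (2) accounts for the overlap between the queries of different relays.

With all $h_k=0$, (2) gives the oblivious capacity $C_{\rm obl}$ of [3, Theorem 1] for one user. Let $C_{{\rm obl},k}$ be the oblivious capacity when only relay $k$ is present.

**Corollary 1.** If $\beta_k\le C_{\rm obl}-C_{{\rm obl},k}$ for all $k$, then $C_{\rm sep}=C_{\rm obl}$.

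*Proof:* If some $h_k>0$, the last two terms of (3) give $R\le\beta_k+C_{{\rm obl},k}\le C_{\rm obl}$. ∎

Thus, whenever the network outperforms each single relay, the single-user converse of [3] remains valid under exponentially many bits of interactive signaling on each link.

### B. Capacity with a Shared Session

**Theorem 2.**

$$C_{\rm sh}=\sup\ \min\Big\{C-I(Y_{\mathcal K};V|X,Q),\ \ I(X;V|Q)+\max_k\min\{\beta_k,\ I(X;Y_k|V,Q)\}\Big\},\tag{4}$$

where the supremum is over $p(q)p(x|q)$ and interactive test channels $V$ for $\mathcal K$.

*Proof:* See Appendix C.

**Remark 2.** It is optimal for the relays to converse without any codebook information, after which a single relay receives a single list. Dividing codebook information among relays, or releasing it in stages, gains nothing. As in [10], the number of steps in $V$ is not bounded in advance.

### C. An Outer Bound for Arbitrary Groups

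Both converses follow from one bound.

**Theorem 3.** For any partition, let $R$ be smaller than the capacity. Then there are $p(q)p(x|q)$, interactive test channels $V_g$ operating independently given $(Q,Y_{\mathcal K})$, and $h_g\in[0,C_g]$, with the following properties. For every set $S$ of groups,

$$R\le\sum_{g\in S}\big[C_g-I(Y_g;V_g|X,Q)\big]+\sum_{g\notin S}h_g+I(X;V_{S^c}|Q).\tag{5}$$

Moreover, every group with $h_g>0$ contains a relay $k$ for which

$$R\le\min\big\{I(X;V_g,Y_k|Q),\ \beta_k+I(X;V_g|Q),\ \beta_k+C_g-h_g-I(Y_g;V_g|X,Q)\big\}.\tag{6}$$

*Proof:* See Appendices A and B.

## IV. Memoryless Gaussian CRAN

Let $Y_k=\sqrt{s_k}\,X+N_k$, with $s_k>0$ and independent noises $N_k\sim\mathcal{CN}(0,1)$. The codebook is restricted to have i.i.d. $\mathcal{CN}(0,1)$ symbols.

**Theorem 4.** For this model, $C_{\rm sep}$ is the supremum of the rates $R$ for which some $b_k\in[0,1)$ and $h_k\in[0,C_k]$ satisfy

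$$R\le\sum_{k\in S}[C_k+\log(1-b_k)]+\sum_{k\notin S}h_k+\log\Big(1+\sum_{k\notin S}s_kb_k\Big)$$

for all $S\subseteq\mathcal K$, and, whenever $h_k>0$,

$$R\le\min\big\{\log(1+s_k),\ \beta_k+\log(1+s_kb_k),\ \beta_k+C_k-h_k+\log(1-b_k)\big\}.$$

Furthermore,

$$C_{\rm sh}=\max_k\sup_{b\in[0,1)^K}\min\Big\{C+\sum_j\log(1-b_j),\ \beta_k+\log\Big(1+\sum_js_jb_j\Big),\ \log\Big(1+s_k+\sum_{j\ne k}s_jb_j\Big)\Big\}.\tag{7}$$

*Proof:* See Appendix D.

Corollary 1 holds here with the same proof. A shared session behaves differently.

**Corollary 2.** In the Gaussian model, if $C>0$ and some $\beta_k>0$, then $C_{\rm sh}$ strictly exceeds its value at $\beta_1=\cdots=\beta_K=0$.

*Proof:* Take an optimal $b$ for zero exponents; it is nonzero. For this $b$ and $k$, the last two terms of (7) strictly exceed the old capacity. Scaling $b$ down slightly raises the first term above it as well. ∎

This gain occurs even if no relay could decode from its own output with the whole codebook.

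**Example 1.** Take the two-relay network of [3, Example 1] with $s_1=s_2=7$ and $C_1=C_2=1$, and let $\beta_1=\beta_2=\beta$. Then $C_{\rm obl}\approx1.565$ and $C_{{\rm obl},k}=\log(16/9)\approx0.830$. Hence $C_{\rm sep}=C_{\rm obl}$ for all $\beta\le0.73$.

With a shared session and $C=2$, the capacity for $\beta\le2$ is $2+2\log(1-b)$, where $4(1-b)^2=2^\beta(1+14b)$. It equals $C_{\rm obl}$ at $\beta=0$ and is about $1.765$ at $\beta=0.7$. Both architectures attain the cut-set value $2$ at $\beta=2$.

## V. Concluding Remarks

In both architectures, codebook information is useful only when it lets some relay decode. On separate links, a relay must shorten the candidate list by its own report. In a shared session, all reports shorten the same list.

We have not treated several users, discrete channels with zero transition probabilities, or forwarding across links that have individual constraints. The results concern the ensemble of Section II, so they do not give the capacity with freely designed codebooks, even for large $\beta_k$.

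## Appendix A: Comparison with a Fresh Input

This appendix covers both the discrete and the Gaussian model. Consider codes of rate $R$ with $P_e\to0$. Fix a time-sharing sequence whose error probability is at most the average, and fix $\epsilon>0$.

In the *reference experiment*, with law $P_0$, the sessions use $F$ as before, but the input $\mathbf X\sim P_{\mathbf X}$ is independent of $F$. For times $t=(t_g)$, let $J_g$ be the first $t_g$ bits of session $g$, and evaluate (1) at $J_g$. For a set $A$ of groups, put $f_A=\prod_{g\in A}f_g$ and $Z_A=\int f_A\,dP_{\mathbf X}$. For $k\in g$, let $p_k(\cdot|F,J_g)$ be the conditional density of $\mathbf Y_k$ under $P_0$. Define

$$r_k=-\log f_k(\mathbf X),\qquad r_g=\sum_{k\in g}r_k,\qquad i_A=\log\frac{f_A(\mathbf X)}{Z_A},\qquad d_k=\log\frac{W_k(\mathbf Y_k|\mathbf X)}{f_k(\mathbf X)\,p_k(\mathbf Y_k|F,J_g)},$$

$$\sigma_k=i_g+\min\{n\beta_k,d_k\},\qquad \Lambda_S=i_{S^c}+\sum_{g\in S}(T_g-r_g)+\sum_{g\notin S}(T_g-t_g).$$

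Given $F$, the variable $i_A$ is the information density between $\mathbf X$ and $J_A$. Likewise, $i_g+d_k$ is the information density between $\mathbf X$ and $(J_g,\mathbf Y_k)$.

For deterministic $t\le t'$, each of the following fails with probability at most $2^{-n\epsilon}$:

$$\begin{gathered}i_A(t')\ge i_A(t)-n\epsilon,\qquad d_k\ge-n\epsilon,\\ r_g(t')\le r_g(t)+t_g'-t_g+n\epsilon,\qquad r_g+i_g\le t_g+n\epsilon.\end{gathered}\tag{8}$$

The first two are Markov's inequality for a reciprocal likelihood ratio. The last two hold because the $b$-bit strings of probability below $2^{-b-n\epsilon}$ have total probability at most $2^{-n\epsilon}$.

Call group $g$ *uninformed* at time $t_g$ if $t_g=0$, or if $\sigma_k\le n(R-3\epsilon)$ for all $k\in g$.

**Lemma 2.** For any $S$ and any deterministic times, which may depend on $n$,

$$P_0\big[\text{all groups are uninformed and }\Lambda_S\le n(R-\epsilon)\big]\to0.$$

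The proof uses the sampling idea of channel resolvability [12] twice. It then applies the principle that a statistic carrying little information about a sample generalizes to fresh data [13].

*Proof:* Suppose the claim fails. For each group with $t_g>0$, let $u_g$ be the least nonnegative multiple of $\epsilon$ with $nu_g\ge\max_{k\in g}\min\{n\beta_k,d_k\}$. By (8), on the event in question we have w.h.p. $-n\epsilon\le i_g\le n(R-u_g-2\epsilon)$. So $u_g$ takes finitely many values.

Along a subsequence, we can therefore fix constants $u_g\in[0,R-\epsilon]$ and $p>0$ such that the following event $O$ has probability at least $p$:

- $\Lambda_S\le n(R-\epsilon)$;
- whenever $t_g>0$, we have $i_g\le n(R-u_g-\epsilon)$, and $d_k\le nu_g$ for all $k\in g$ with $\beta_k>u_g$.

*Step 1: A bound on the error probability.* For a tuple $v$ of strings of lengths $t_g$, put

$$f_v=\prod_gf_g,\qquad \nu(v)=2^{-\sum_{g\in S}t_g}Z_{S^c},\qquad \Gamma=2^{n(R-\epsilon/2)-\sum_g(T_g-t_g)}.$$

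For each $F$, $\nu$ is a pmf. The first condition in $O$ reads $f_J(\mathbf X)\le2^{-n\epsilon/2}\,\Gamma\nu(J)$. Define

$$\psi(\mathbf x)=\sum_v\min\{f_v(\mathbf x),\Gamma\nu(v)\}.$$

Given $F$ and $v$, the decoder has at most $2^{\sum_g(T_g-t_g)}$ possible outputs, and every other message causes an error. Hence

$$P_e\ge\frac1N\sum_m\mathrm E\,\psi(\mathbf X(m))-2^{-n\epsilon/2}.\tag{9}$$

*Step 2: A short description.* A bar denotes rounding up to an integer power of two. Given $F$, a *record* for a group with $t_g>0$ contains a string $v_g$ drawn with probability $Z_g$, and the number $\bar Z_g$. It also contains the following for each $k\in g$.

- If $\beta_k\le u_g$, it contains the exchange of relay $k$. We set $\hat f_k=f_k$.
- Otherwise, it contains $\ell'=\lceil n2^{nu_g}\rceil$ independent samples $\mathbf y_a$ from $p_k(\cdot|F,v_g)$, with the numbers $\bar\zeta_a$. Here $\zeta_a=p_k(\mathbf y_a|F,v_g)/p_k(\mathbf y_a)$, and $p_k(\cdot)$ is the marginal density. We set

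$$\hat f_k(\mathbf x)=\frac1{\ell'}\sum_a\frac{W_k(\mathbf y_a|\mathbf x)}{p_k(\mathbf y_a)\bar\zeta_a}.$$

The record determines each $\hat f_k$. Given $(F,v_g)$, these functions are independent. They satisfy $\mathrm E\hat f_k(\mathbf x)\le f_k(\mathbf x)$ for every $\mathbf x$, because the samples lie in $\mathcal A_k$.

The components of a record are independent given $(F,v_g)$, so its information about $(F,v_g)$ is at most the sum of theirs. One sample carries $I(\mathbf Y_k;J_g|F)\le t_g$ bits. Also, $\mathrm E|\log\zeta_a|\le t_g+2$ and $\mathrm E|\log Z_g|\le t_g$, so each rounded number has entropy $O(n)$. A record thus carries at most $2^{nu_g+o(n)}$ bits about $F$.

Draw $\ell_g=\lceil2^{n(R-u_g-\epsilon)}\rceil$ records for each such group, independently given $F$. If $t_g=0$, use one empty record, with $\ell_g=\hat f_k=\bar Z_g=1$. The whole collection $\mathsf R$ satisfies

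$$I(\mathsf R;F)\le2^{n(R-\epsilon)+o(n)}=o(N).\tag{10}$$

For a tuple consisting of one record per group, define $\hat f$, $\hat f_{S^c}$ and $\hat\nu$ like $f_v$, $f_{S^c}$ and $\nu$, with $\hat f_k$ in place of $f_k$. Averaging over all $\prod_g\ell_g$ tuples, let

$$\hat\psi(\mathbf x)=\min\Big\{1,\ \operatorname{avg}\frac{\min\{\hat f(\mathbf x),\Gamma\hat\nu\}}{\prod_g\bar Z_g}\Big\}.$$

Since the minimum is concave and monotone, $\mathrm E[\hat\psi(\mathbf x)|F]\le\psi(\mathbf x)$ for every $\mathbf x$.

The function $\hat\psi$ takes values in $[0,1]$ and is determined by $\mathsf R$. Independence of the codewords gives $\sum_mI(\mathsf R;\mathbf X(m))\le I(\mathsf R;F)$. By (9), (10) and Pinsker's inequality,

$$P_e\ge\mathrm E\,\hat\psi(\mathbf X)-o(1),\tag{11}$$

where $\mathbf X\sim P_{\mathbf X}$ is independent of $(F,\mathsf R)$.

*Step 3: Accuracy on a fresh input.* In the reference experiment, build one record per group at the actual string $J_g$, using new samples. For a sampled relay, let $\pi_k=P_0[d_k\le nu_g|F,\mathbf X,J_g]$. The event $\{d_k\le nu_g,\ \pi_k<p/(2K)\}$ has probability at most $p/(2K)$.

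Condition on $(F,\mathbf X,J)$. Evaluated at the samples, the variables $2^{d_k}\mathbb 1\{d_k\le nu_g\}$ are independent, with mean $\pi_k$ and variance at most $2^{nu_g}$. Their average is at most $2\hat f_k(\mathbf X)/f_k(\mathbf X)$. By Chebyshev's inequality, with probability at least $p/2-o(1)$, the event $O$ holds together with

$$\hat f_k(\mathbf X)\ge\frac p{8K}f_k(\mathbf X)\quad\text{for all }k.$$

Given $F$ and the records of the groups in $S^c$, the input has law $f_{S^c}\,dP_{\mathbf X}/Z_{S^c}$. So $\hat f_{S^c}(\mathbf X)/f_{S^c}(\mathbf X)$ has conditional mean at most $\hat\nu/\nu$. By Markov's inequality, it is w.h.p. at most $2^{n\epsilon/2}\hat\nu/\nu$.

Put $c=(p/(8K))^K$ and $L_g=f_g(\mathbf X)/Z_g$. Combining these bounds with the definition of $O$, the event

$$B=\big\{L_g\le\ell_g\text{ for all }g,\quad\min\{\hat f(\mathbf X),\Gamma\hat\nu\}\ge c\,f_v(\mathbf X)\big\}$$

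has probability at least $p/4$ for large $n$.

*Step 4: Second moment.* Given $(F,\mathbf X)$, the records of Step 3 have density $\prod_gL_g$ with respect to any one tuple from $\mathsf R$. Hence $U=\operatorname{avg}\big(\mathbb 1_B\prod_gL_g\big)$ satisfies $p/4\le\mathrm EU\le1$.

Further, $U\le\prod_g\operatorname{avg}\big(L_g\mathbb 1\{L_g\le\ell_g\}\big)$. Given $(F,\mathbf X)$, these factors are independent, and each has mean and variance at most one. Thus $\mathrm EU^2\le2^K$. By the Cauchy–Schwarz inequality,

$$\mathrm E\min\{1,U\}\ge\frac{(\mathrm EU)^2}{\mathrm E[U+U^2]}\ge\frac{p^2}{16(1+2^K)}.$$

Since $\hat\psi(\mathbf X)\ge c\,2^{-K}\min\{1,U\}$, (11) keeps $P_e$ away from zero. This is a contradiction. ∎

The *grid times* of group $g$ are $T_g$ and the multiples of $\lfloor n\epsilon\rfloor$ in $[0,T_g)$. Let $\theta_g^-$ be the grid time preceding $\theta_g$, with $0^-=0$.

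**Lemma 3.** Under $P_0$, the following holds w.h.p., simultaneously for all tuples $\theta$ of grid times. If every group is uninformed at $\theta_g^-$, then at $\theta$,

$$\Lambda_S\ge n\big(R-(2K+2)\epsilon\big)\ \text{ for all }S,\qquad \theta_g-r_g\ge i_g-n\epsilon\ \text{ for all }g.\tag{12}$$

*Proof:* The number of tuples is bounded in $n$. Apply Lemma 2 at each $\theta^-$. By (8), passing from $\theta^-$ to $\theta$ lowers $\Lambda_S$ by at most $(2K+1)n\epsilon$. The second inequality is part of (8). ∎

## Appendix B: Proof of Theorem 3

We shall condition on the times at which the sessions are stopped. The next lemma single-letterizes the conditioned system. Its proof adapts the coordinate-embedding method of direct product theorems [14]; a related change of measure appears in [15].

**Lemma 4.** Fix $F$, times $t_g$ and relays $\kappa_g\in g$. Let $E=\bigcap_gE_g$, where $E_g$ is determined by $\mathbf Y_g$. Suppose that $P_0(E|F)\ge2^{-\lambda}$ for a constant $\lambda$, and let a tilde denote conditioning on $E$. Then there are variables as in Theorem 3 such that, for all $A$ and $g$,

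$$\begin{aligned}nI(X;V_A|Q)&\ge\tilde{\mathrm E}\,i_A-o(n),\\ nI(X;V_g,Y_{\kappa_g}|Q)&\ge\tilde{\mathrm E}[i_g+d_{\kappa_g}]-o(n),\\ nI(Y_g;V_g|X,Q)&\le\tilde{\mathrm E}\,r_g+o(n).\end{aligned}$$

*Proof:* We suppress $F$, and note that $D(\tilde P\|P_0)\le\lambda$. Extend $J_g$ to a string $J_g^+$ by letting relay $\kappa_g$ announce its entire output, bit by bit.

*Step 1: Revealing a few outputs.* Let $m=\lfloor\sqrt n\rfloor$ and draw $a=(a_0,\ldots,a_K)$ uniformly from $\{0,\ldots,m-1\}^{K+1}$. Choose $\sum_ja_j$ distinct positions uniformly at random. Reveal all relay outputs at $a_0$ of them, and only the output of relay $k$ at $a_k$ of them, for each $k$. Let $G$ record the counts, positions and revealed values.

Let $I$ be uniform over the remaining positions. It is then uniform on $\{1,\ldots,n\}$ and independent of the input and outputs. Put $\Omega=(I,\mathbf X,G)$ and $Y_*=Y_{\mathcal K,I}$.

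For each value $\omega$, define interactive test channels with joint law $\pi_\omega(j^+|y_{\mathcal K})$ as follows. The order of speakers is that of the extended sessions. Relay $k$ draws its next bit from the $\tilde P$-law of that bit given $\Omega=\omega$, the earlier bits of its session, and $Y_{k,I}=y_k$. Undefined conditional laws are chosen arbitrarily. We claim that

$$D\big(\tilde P_{\Omega,Y_*,J^+}\,\big\|\,\tilde P_\Omega\,W(\cdot|X_I)\,\pi_\Omega\big)\le(2K+1)\lambda/m.\tag{13}$$

For fixed counts $a$, let $\Phi_k(a)$ be the $\tilde P$-expectation of the sum, over the bits sent by relay $k$, of

$$-\log\tilde P(\text{bit}\mid\text{earlier bits of its session},\mathbf X,G).$$

Let $\Phi_k^0(a)$ be the same expectation with $P_0$ inside the logarithm. The difference $\Delta_k=\Phi_k^0-\Phi_k$ is a partial sum in a chain-rule expansion of $D(\tilde P\|P_0)$, so it lies in $[0,\lambda]$. So does $\Delta_0(a)=D(\tilde P_{\mathbf X,G}\|P_{0,\mathbf X,G})$.

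Because $E$ is a product event, the groups remain independent under $\tilde P$ given $(\Omega,Y_*)$. With $e_j$ denoting unit vectors, the chain rule shows that the left side of (13) equals

$$\mathrm E[\Delta_0(a+e_0)-\Delta_0(a)]+\sum_{k=1}^K\mathrm E[\Phi_k(a+e_k)-\Phi_k(a+e_0)].$$

By Lemma 1, the conditional $P_0$-law of a bit of relay $k$ depends on $G$ only through the revealed entries of $\mathbf Y_k$. Their positions have the same distribution under $a+e_k$ and $a+e_0$. Hence $\Phi_k^0(a+e_k)=\Phi_k^0(a+e_0)$, and the $k$th summand equals $\mathrm E[\Delta_k(a+e_0)-\Delta_k(a+e_k)]$. A unit shift changes the law of $a$ by $1/m$ in total variation. This proves (13).

*Step 2: Removing the dependence on $X_I$.* The event $E$, the revealed values and $J^+$ depend on the input only through the outputs. Therefore

$$\tilde P(\omega,y,j^+)=P_i(x_i)\,W(y|x_i)\,\phi(\omega,y,j^+),$$

where $\phi$ does not depend on the coordinate $x_i$ of $\omega$. Apply Pinsker's inequality to (13) and use $W\ge w^K$ to get

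$$\sum_{\omega,y,j^+}\big|P_i(x_i)\,\phi(\omega,y,j^+)-\tilde P(\omega)\,\pi_\omega(j^+|y)\big|\to0.$$

Multiply each term by $P_i(\xi)W(y|\xi)$ and sum over $\xi$. It follows that these two laws have vanishing total variation distance:

- the $\tilde P$-law of $(\Omega',X_I,Y_*,J^+)$, where $\Omega'$ is $\Omega$ with $X_I$ replaced by an independent sample from $P_I$;
- the law $\tilde P(\omega)P_i(\xi)W(y|\xi)\pi_\omega(j^+|y)$, whose variables we call $(Q,X,Y_{\mathcal K},V^+)$.

The second law has the required form, with $V_g$ the first $t_g$ bits of $V_g^+$.

*Step 3: Information quantities.* The conditional entropy of a variable on a fixed finite alphabet is continuous in total variation, uniformly in the conditioning alphabet [16]. Thus, with entropies on the right evaluated under $\tilde P$,

$$nI(X;V_A|Q)\ge\sum_i\big[\tilde H(X_i)-\tilde H(X_i|\mathbf X_{-i},J_A)\big]-o(n)\ge\tilde I(\mathbf X;J_A)-o(n).$$

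Nonnegativity of relative entropy gives $\tilde I(\mathbf X;J_A)\ge\tilde{\mathrm E}\,i_A-\lambda$, which proves the first claim. The same argument applied to $J_g^+$ proves the second, because $V_g^+$ is generated from $(V_g,Y_{\kappa_g},Q)$.

For the third claim,

$$nH(Y_g|X,Q)=\sum_i\tilde H(Y_{g,i}|X_i)+o(n)\le\tilde H(\mathbf Y_g|\mathbf X)+\lambda+o(n).$$

Only $O(\sqrt n)$ outputs are revealed, so subadditivity over the other positions gives

$$nH(Y_g|X,Q,V_g)=n\tilde H(Y_{g,I}|\Omega,J_g)+o(n)\ge\tilde H(\mathbf Y_g|\mathbf X,J_g)-o(n).$$

Subtract, and use $\tilde I(\mathbf Y_g;J_g|\mathbf X)=\tilde H(J_g|\mathbf X)\le\tilde{\mathrm E}\,r_g$. ∎

We now prove Theorem 3. Let $R$ be achievable. Under $P_0$, the coordinates of $\mathbf X$ are independent given $(F,\mathbf Y_g)$. Changing one of them changes $\sigma_k$, $k\in g$, by at most $K\log(1/w)$. By the bounded-differences inequality, $\sigma_k$ is w.h.p. within $n\epsilon$ of $\mathrm E[\sigma_k|F,\mathbf Y_g]$ at all grid times.

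Let $\theta_g$ be the first grid time at which this conditional mean exceeds $n(R-4\epsilon)$ for some $k\in g$, and let $\kappa_g$ be the least such $k$. If there is no such time, set $\theta_g=T_g$ and let $\kappa_g$ be the least element of $g$. Then w.h.p. every group is uninformed at $\theta_g^-$, so (12) holds. In addition, w.h.p. every group with $\theta_g<T_g$ satisfies

$$\min\big\{i_g+d_{\kappa_g},\ \ n\beta_{\kappa_g}+i_g,\ \ n\beta_{\kappa_g}+\theta_g-r_g\big\}\ge n(R-6\epsilon).\tag{14}$$

Fix a codebook for which (12) and (14) fail with vanishing conditional probability. The pair $(\theta_g,\kappa_g)$ is now a function of $\mathbf Y_g$ with boundedly many values. Let $E$ be the event that these pairs take their most likely joint value. It satisfies the hypothesis of Lemma 4.

Positivity of $W$ bounds all information densities by $O(n)$ in absolute value. So (12) and (14) hold in $\tilde P$-expectation up to $o(n)$. Apply Lemma 4 with $t_g=\theta_g$, and put $h_g=(T_g-\theta_g)/n$. This yields (5) and (6) for the rate $R-(2K+6)\epsilon-o(1)$. Since $\epsilon$ is arbitrary, every rate below the capacity is covered. ∎

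## Appendix C: Proofs of Theorems 1 and 2

### A. Converse Parts

For single-relay groups, $I(X;U_k,Y_k|Q)=I(X;Y_k|Q)$, so (5) and (6) become (2) and (3).

For one group, taking $S$ to contain that group in (5) gives the first term of (4). The second term follows from (6) if $h>0$, and from (5) with $S=\emptyset$ if $h=0$.

### B. Direct Part of Theorem 1

Let (2) and (3) hold strictly. Below, $\delta$ denotes quantities that vanish with the typicality parameters.

Relay $k$ covers $\mathbf Y_k$ with a random $U_k$-code of rate $I(Y_k;U_k|Q)+\delta$. It sends a random bin index of rate $C_k-h_k$. By the covering and Markov lemmas [17], the selected words are w.h.p. jointly typical with the input and outputs.

If $h_k>0$, the CP lists the codewords that are jointly typical with some word in that bin. The expected number of incorrect codewords in the list is at most

$$2^{n(R-I(X;U_k|Q)+\delta)}\Big(1+2^{n(I(Y_k;U_k|Q)-C_k+h_k)}\Big),$$

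which is $o(2^{n\beta_k})$ by (3). The CP sends the list, truncated to $\lceil2^{n\beta_k}\rceil$ words. Since $R<I(X;Y_k|Q)$, the relay w.h.p. identifies the transmitted word. It then sends a random hash of that word at rate $h_k$.

The CP seeks a codeword that agrees with all hashes and is jointly typical with some choice of words from the bins. This is the joint decoder of [3, Appendix B], with fronthaul rates $C_k-h_k$. An incorrect word passes the independent hash tests with probability $2^{-n\sum_kh_k+O(1)}$. Hence the error event in which exactly the quantization indices in $S$ are wrong has vanishing probability if

$$R<\sum_kh_k+\sum_{k\in S}\big[C_k-h_k-I(Y_k;U_k|X,Q)\big]+I(X;U_{S^c}|Q)-\delta.$$

This follows from (2). ∎

### C. Direct Part of Theorem 2

Fix a test channel and a maximizing relay $k$ in (4), and let $R$ be below both terms. By inserting constant steps, we may assume that the order of speakers is fixed.

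At each step, the speaker covers its output conditionally on the previous description words, and the CP forwards the index to all relays. By the covering and Markov lemmas, all words are w.h.p. jointly typical. The covering rates add up to $I(Y_{\mathcal K};V|Q)+\delta$, and forwarding takes $O(n)$ bits.

Suppose first that $R<I(X;V|Q)$. Use the test channel on a fraction of the positions slightly larger than $R/I(X;V|Q)$. The CP then decodes unaided, at fronthaul rate at most $R+I(Y_{\mathcal K};V|X,Q)+\delta<C$.

Otherwise, the CP sends relay $k$ the codewords jointly typical with the descriptions. Their number is w.h.p. at most $2^{n(R-I(X;V|Q)+\delta)}\le2^{n\beta_k}$, and longer lists are truncated. Since $R<I(X;V,Y_k|Q)$, the relay identifies the transmitted word and returns its position in the list. The total fronthaul rate is

$$I(Y_{\mathcal K};V|Q)+R-I(X;V|Q)+\delta=R+I(Y_{\mathcal K};V|X,Q)+\delta<C.\qquad∎$$

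## Appendix D: Proof of Theorem 4

For achievability, let $U_k$ be $Y_k$ plus independent Gaussian noise of variance $(1-b_k)/b_k$, with $U_k$ constant if $b_k=0$. For a shared session, let $V=U_{\mathcal K}$. The schemes of Appendix C apply after the usual discretization [17], with the CP sending quantized codewords. Evaluating the mutual informations gives the stated expressions.

For the converse, the next lemma replaces Lemma 4. It adapts the entropy-power argument for the Gaussian CEO problem [18] to conditioning on an event. The final entropy comparison is in the spirit of [19].

**Lemma 5.** Fix times $t_g$, a set $\mathcal D\subseteq\mathcal K$, and constants $\rho_k\ge0$ for $k\notin\mathcal D$. Put $b_k=1-2^{-\rho_k}$ for $k\notin\mathcal D$, and $b_k=1$ otherwise. Let $\imath$ be the information density between $\mathbf X$ and $\Pi=(J,\mathbf Y_{\mathcal D})$ given $F$. For any $\alpha>\log(1+\sum_ks_kb_k)$,

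$$P_0\big[\imath\ge n\alpha,\ \ r_k\le n\rho_k\text{ for all }k\notin\mathcal D\big]\to0.$$

*Proof:* Otherwise, along a subsequence, we can fix $F$ so that this event $E$ has probability at least $p>0$. It is determined by $(\mathbf X,\Pi)$. All entropies below are taken under $\tilde P=P_0(\cdot|F,E)$, and we write $\mathsf N(\cdot)=2^{h(\cdot)/n}/(\pi e)$.

Let $\mu=1+\sum_ks_k$ and $\mathbf A=\sum_k\sqrt{s_k}\,\mathbf Y_k$. Under $P_0$ we have $\mathbf X=\mathbf A/\mu+\mathbf Z$, where $\mathbf Z$ is i.i.d. $\mathcal{CN}(0,1/\mu)$ and independent of $\mathbf Y_{\mathcal K}$. By the Cauchy–Schwarz inequality, conditioning on $E$ changes the mean squared norms of $\mathbf X$, $\mathbf N_k$ and $\mathbf Z$ by $O(\sqrt n)$. Bounding $h(\mathbf X|\Pi)$ by the cross-entropy with the $P_0$-posterior therefore gives

$$\mathsf N(\mathbf X|\Pi)\le2^{-\alpha}+o(1).\tag{15}$$

Given $(\mathbf X,\Pi)$, the outputs $\mathbf Y_k$, $k\notin\mathcal D$, are independent with densities $W_k\mathbb 1_{\mathcal A_k}/f_k(\mathbf X)$. Thus $\mathsf N(\mathbf Y_k|\mathbf X,\Pi)\ge2^{-\rho_k}-o(1)$. Put $\vartheta=\sum_ks_k(1-b_k)$. If $\vartheta>0$, the conditional entropy power inequality gives $\mathsf N(\mathbf A|\mathbf X,\Pi)\ge\vartheta-o(1)$. Moreover,

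$$h(\mathbf A|\Pi)-h(\mathbf A|\mathbf X,\Pi)=h(\mathbf X|\Pi)-h(\mathbf X|\mathbf A,\Pi)\ge h(\mathbf X|\Pi)-h(\mathbf Z).$$

Hence $\mathsf N(\mathbf A|\Pi)\ge\mu\vartheta\,\mathsf N(\mathbf X|\Pi)-o(1)$.

Let $\mathbf X'=\mathbf A/\mu+\mathbf Z'$, where $\mathbf Z'$ is i.i.d. $\mathcal{CN}(0,1/\mu)$ and independent of everything else. The entropy power inequality gives

$$\mathsf N(\mathbf X'|\Pi)\ge\frac\vartheta\mu\,\mathsf N(\mathbf X|\Pi)+\frac1\mu-o(1).\tag{16}$$

This also holds when $\vartheta=0$.

It remains to compare $\mathbf X'$ with $\mathbf X$. The law of $(\mathbf X,\mathbf Y_{\mathcal K})$ has density $\xi=\mathbb 1_E/P_0(E|F,\mathbf Y_{\mathcal K})$ with respect to that of $(\mathbf X',\mathbf Y_{\mathcal K})$. Under the latter law, $\mathrm E[\xi|\mathbf Y_{\mathcal K}]=1$ and $\mathrm E\xi^2\le1/p$.

Let $\gamma(\cdot,\Pi)$ be the negative logarithm of the density of $\mathbf X'$ given $\Pi$. The Fisher information of this density is at most that of $\mathbf Z'$, which is $O(n)$. The Gaussian Poincaré inequality then gives $\mathrm E\operatorname{Var}(\gamma(\mathbf X',\Pi)|\mathbf Y_{\mathcal K})=O(n)$. By the Cauchy–Schwarz inequality,

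$$h(\mathbf X'|\Pi)\le\tilde{\mathrm E}\,\gamma(\mathbf X,\Pi)+O(\sqrt n)\le h(\mathbf X|\Pi)+\log(1/p)+O(\sqrt n).$$

The last step uses data processing and the bound $\log\mathrm E\xi^2$ on the relative entropy between the two laws. Substituting in (16) gives $\mathsf N(\mathbf X|\Pi)\ge1/(\mu-\vartheta)-o(1)$. Since $\mu-\vartheta=1+\sum_ks_kb_k$, this contradicts (15). ∎

Now let $R$ be achievable. Let $\theta_g$ be the first grid time at which $\sigma_k>n(R-3\epsilon)$ for some $k=\kappa_g\in g$, or $T_g$ if there is none. By Lemma 3, (12) and (14) hold w.h.p.

At these times, round $r_k/n$ up to a multiple $\rho_k$ of $\epsilon$, and put $b_k=1-2^{-\rho_k}$. By (8), the $\rho_k$ lie w.h.p. in a fixed finite set. Lemma 5 therefore applies simultaneously to all their values and all grid times. Setting the times of the unused groups to zero, we obtain w.h.p.

$$\frac{i_A}n\le\log\Big(1+\sum_{g\in A}\sum_{j\in g}s_jb_j\Big)+\epsilon,\qquad\frac{i_g+d_k}n\le\log\Big(1+s_k+\sum_{j\in g\setminus\{k\}}s_jb_j\Big)+\epsilon.$$

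Choose one outcome at which all these inequalities hold, and put $h_g=(T_g-\theta_g)/n$. Substitute into (12) and (14), using $-r_k/n\le\log(1-b_k)+\epsilon$. This gives (5) and (6), evaluated at the Gaussian test channels above, for the rate $R-O(\epsilon)$. Specializing to the two partitions as in Appendix C and letting $\epsilon\to0$ proves the converse. ∎
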